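\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Heat}{\mathcal{H}}

\title[Optimal control of nonlinear heat models: a short proof]
{A short proof of the optimality conditions for a class of nonlinear heat conduction models with small data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short proof of a theorem of Menezes and L\'imaco on the distributed control of a one-dimensional quasilinear heat equation with a quadratic gradient term. For $C^2$ coefficients and small data, optimal controls exist and satisfy a projection formula. If the Tikhonov parameter is large, the optimal control and the solution of the optimality system are unique. The proof rests on one contraction, one energy estimate and an exact formula for the increment of the cost. We also correct, with a counterexample, the time regularity claimed for the adjoint state in the original statement.
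\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$ and a bounded open interval $I$, and write $Q:=(0,T)\times I$ and $\Sigma:=(0,T)\times\partial I$. We are concerned with the system
\begin{equation}\label{state}
\begin{cases}
u_t-(a(u)u_x)_x+b(u)u_x^2=f, & \text{in } Q,\\
u=0, & \text{on } \Sigma,\\
u(0,\cdot)=u_0, & \text{in } I,
\end{cases}
\end{equation}
in which the source $f$ is the control. The equation describes heat conduction in a metal whose properties vary with temperature, and the gradient term comes from the variation of the density \cite{RLL}.

Control problems for quasilinear parabolic equations are studied in \cite{BN,CC} and, with gradient terms and constraints on the gradient of the state, in \cite{BHMN}. Liu, Wang and Zhang \cite{LWZ} recently compared such problems, near a stationary solution, with their linear-quadratic approximations. For \eqref{state} with small data, Menezes and L\'imaco \cite{ML} proved that optimal controls exist, characterized them by a forward-backward system, and obtained uniqueness under strong regularization. Their argument applies the Galerkin method to four systems: the state equation, the adjoint equation and the linearizations of both. It then differentiates the state and the adjoint state with respect to the control and estimates the second derivative of the cost. Our purpose is to reach their theorem without these steps.

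The problem is to minimize, over a set $\Uad\subset\U:=H^1(0,T;L^2(I))$, the functional
\begin{equation}\label{cost}
J(f):=\frac12\|L(u-u_d)\|_Q^2+\frac12\|D(u(T)-u_d^T)\|^2+\frac\lambda2\|f\|_Q^2,
\end{equation}
where $u=u(f)$ solves \eqref{state}, and $\|\cdot\|$, $\|\cdot\|_Q$ are the norms of $L^2(I)$, $L^2(Q)$. We make the following assumptions.
\begin{enumerate}
\item[(\textbf{A1})] $a,b\in C^2(\mathbb R)$ and $a\ge a_0>0$.
\item[(\textbf{A2})] $u_0\in E:=H^2(I)\cap H^1_0(I)$, the set $\Uad$ is nonempty, closed and convex in $\U$, and
\[
\|u_0\|_{H^2}^2+\|f\|_{\U}^2\le\delta^2\qquad\text{for all } f\in\Uad,
\]
where $\delta$ is smaller than the constant $\delta_0$ of Theorem~\ref{thm:state}.
\item[(\textbf{A3})] $\lambda>0$, $u_d\in L^2(Q)$, $u_d^T\in H^1_0(I)$, $L\in\mathcal L(L^2(Q))$, $D\in\mathcal L(L^2(I))$ and $D^*D\in\mathcal L(H^1_0(I))$.
\end{enumerate}
These conditions are part of the hypotheses of \cite{ML}. That paper also imposes the sign condition $sb(s)\ge0$, pointwise bounds on $f$ and $f_t$, and polynomial bounds on $a$, $b$ and their derivatives, with a constant $M$ and exponents $p,q$. We do not need these further conditions.

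The main result, Theorem~\ref{thm:main}, is \cite[Theorem 5.4]{ML} with one necessary correction. That theorem asserts that the time derivative of the adjoint state lies in $L^2(0,T;H^1_0(I))$, which can fail even for the linear heat equation (Remark~\ref{rem:counter}). We prove that it lies in $L^2(Q)$, and we prove uniqueness in the correspondingly larger class. The well-posedness and existence theorems \cite[Theorems 2.5 and 4.3]{ML} are reproved in full.

The proof has three steps. First, we construct the state by a contraction in a space where $u_x$ is bounded, so that the nonlinear terms are merely products with small continuous factors. Second, a single linear energy estimate gives both the stability of the state and the solvability of the adjoint system. Third, we test the \emph{exact} difference of two state equations with the adjoint state $\varphi(f)$ and obtain
\begin{equation}\label{key}
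\Big|J(g)-J(f)-(\varphi(f)+\lambda f,\,g-f)_Q-\frac\lambda2\|g-f\|_Q^2\Big|\le\frac{k_0}2\|g-f\|_Q^2
\end{equation}
for all $f,g\in\Uad$, with $k_0$ independent of $\lambda$. The upper bound on $J(g)$ in \eqref{key} gives the projection formula, and the lower bound gives uniqueness for $\lambda>k_0$.

The techniques themselves are known. Contraction about a linear problem is standard for quasilinear equations \cite{PS}; see \cite[Proposition 2.1]{LWZ} for an $L^p$ version with bounded gradients, under stronger regularity assumptions on $a$ and $u_0$. Increment formulas for the cost go back to Rozonoer \cite{Roz}. Closest to our third step is the work of Ahmad Ali, Deckelnick and Hinze \cite{ADH}, who used such a formula to recognize unique global minima of semilinear elliptic problems. It was adapted to an evolution system in \cite{EK}. Our contribution is to combine these tools, in suitable spaces, so that no derivative of the state or of the adjoint state with respect to the control is needed.

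Section~\ref{sec:state} constructs the state and Section~\ref{sec:stab} proves its stability. Sections~\ref{sec:exist} and~\ref{sec:char} treat existence and characterization of optimal controls, and Section~\ref{sec:concl} concludes. Appendix~\ref{app}, which is not needed for the main result, adapts the proof to smooth bounded domains in dimensions two and three, again for small data.

We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_Q$ for the inner products of $L^2(I)$ and $L^2(Q)$. Constants $C$ and $K_i$ depend only on $T$, $|I|$, $a_0$ and upper bounds for the $C^2$ norms of $a$ and $b$ on bounded intervals, while $C_R$ may also depend on $R$. Under the hypotheses of \cite{ML}, these upper bounds are determined by $M,p,q$.

\section{Well-posedness of the state equation}\label{sec:state}

We use the spaces
\begin{align*}
X&:=C([0,T];E)\cap H^1(0,T;H^1_0(I)), & W&:=L^2(0,T;E)\cap H^1(0,T;H^1_0(I)),\\
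Y&:=L^2(0,T;E)\cap H^1(0,T;L^2(I)), & F&:=C([0,T];L^2(I))\cap H^1(0,T;H^{-1}(I)),
\end{align*}
with their natural norms; $W$ is the state space of \cite{ML}. We have $\U\hookrightarrow F$ and $X\hookrightarrow W\hookrightarrow Y\hookrightarrow C([0,T];H^1_0(I))$. Every $y\in Y$ satisfies $\frac{d}{dt}\|y_x\|^2=-2(y_t,y_{xx})$ and, since $H^1(I)\hookrightarrow C(\overline I)$,
\begin{equation}\label{emb}
\|y\|_{L^\infty(Q)}+\|y_x\|_{L^2(0,T;L^\infty(I))}+\|y_x\|_{L^4(Q)}\le C\|y\|_Y .
\end{equation}
The last term is controlled because $\int_Q y_x^4\le\sup_t\|y_x\|^2\int_0^T\|y_x\|_{L^\infty}^2\,dt$.

\begin{definition}[Strong solution]
A \emph{strong solution} of \eqref{state} is a function $u\in Y$ that satisfies the equation in $L^2(Q)$ and has $u(0)=u_0$.
\end{definition}

The only parabolic theory we quote concerns the problem
\begin{equation}\label{heat}
z_t-\nu z_{xx}=g\ \text{ in } Q,\qquad z=0\ \text{ on }\Sigma,\qquad z(0)=z_0,
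\end{equation}
with a constant $\nu>0$; see \cite[Chapter 10]{Brezis} and \cite[Section 7.1]{Evans}.
\begin{enumerate}
\item[(H1)] For $g\in L^2(0,T;H^{-1}(I))$ and $z_0\in L^2(I)$ there is a unique weak solution. Its norms in $L^2(0,T;H^1_0(I))$ and $C([0,T];L^2(I))$ are bounded by a constant times those of the data, locally uniformly in $\nu$.
\item[(H2)] If $g\in L^2(Q)$ and $z_0\in H^1_0(I)$, this solution belongs to $Y$.
\end{enumerate}
In this section $\nu:=a(0)$, and $\Heat(z_0,g)$ denotes the solution of \eqref{heat}.

\begin{lemma}[The linear part]\label{lem:heat}
If $z_0\in E$ and $g\in F$, then $\Heat(z_0,g)\in X$ and
\[
\|\Heat(z_0,g)\|_X\le K_1\big(\|z_0\|_{H^2}+\|g\|_F\big).
\]
\end{lemma}

\begin{proof}
Let $\zeta:=\Heat(\nu z_0''+g(0),g_t)$ be given by (H1), and put $z(t):=z_0+\int_0^t\zeta$. Then $z\in H^1(0,T;H^1_0(I))$. Integrating the equation for $\zeta$ in time shows that $z$ solves \eqref{heat}. Hence $\nu z_{xx}=\zeta-g\in C([0,T];L^2(I))$, and the bound follows from (H1).
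\end{proof}

The equation in \eqref{state} reads $u_t-\nu u_{xx}=f+\B(u)$, where
\[
\B(v):=\big((a(v)-\nu)v_x\big)_x-b(v)v_x^2 .
\]

\begin{lemma}[The nonlinear part]\label{lem:nonlinear}
Under {\rm(\textbf{A1})}, the map $\B:X\to F$ is of class $C^1$, and $\|\B'(v)\|\le K_2\|v\|_X$ whenever $\|v\|_X\le1$.
\end{lemma}

\begin{proof}
For $v\in X$, the functions $v$ and $v_x$ belong to $C(\overline Q)\cap H^1(0,T;L^2(I))$. With $c:=a'-b$, the chain rule gives
\begin{align}
\B(v)&=(a(v)-\nu)\,v_{xx}+c(v)v_x\,v_x,\label{B1}\\
\B(v)_t&=\big((a(v)-\nu)\,v_{xt}+a'(v)v_x\,v_t\big)_x-b'(v)v_x^2\,v_t-2b(v)v_x\,v_{xt}.\label{B2}
\end{align}
Each of these six products has the form $\theta(v,v_x)\,\ell v$, where $\theta\in C^1(\mathbb R^2)$ and $\theta(0,0)=0$. Here $\ell$ is a bounded linear map from $X$ to $C([0,T];L^2(I))$ in \eqref{B1}, and from $X$ to $L^2(Q)$ in \eqref{B2}.

Since $\nabla\theta$ is uniformly continuous on bounded sets, $v\mapsto\theta(v,v_x)$ is $C^1$ from $X$ to $C(\overline Q)$. Each product is therefore $C^1$, with derivative
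\[
y\longmapsto\big(\nabla\theta(v,v_x)\cdot(y,y_x)\big)\,\ell v+\theta(v,v_x)\,\ell y .
\]
For $\|v\|_X\le1$ this has norm at most $C\|v\|_X$, because $|\theta(v,v_x)|\le C\|v\|_X$. It remains to note that $\partial_x$ and the inclusion are bounded from $L^2(Q)$ to $L^2(0,T;H^{-1}(I))$.
\end{proof}

\begin{theorem}[Well-posedness for small data]\label{thm:state}
Assume {\rm(\textbf{A1})}. There is $\delta_0>0$, with the same dependence as $C$, such that if $u_0\in E$, $f\in\U$ and
\[
\eta:=\big(\|u_0\|_{H^2}^2+\|f\|_\U^2\big)^{1/2}<\delta_0,
\]
then \eqref{state} has exactly one strong solution $u(f)$. It belongs to $X\subset W$, and $\|u(f)\|_X\le C\eta$.
\end{theorem}

\begin{proof}
A fixed point of $\Phi(v):=\Heat(u_0,f+\B(v))$ in $X$ is a strong solution. By Lemma~\ref{lem:heat} and $\B(0)=0$, we have $\|\Phi(0)\|_X\le K_0\eta$. Set
\[
r:=\min\{1,(2K_1K_2)^{-1}\},\qquad \delta_0:=r/(2K_0).
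\]
On the ball $\|v\|_X\le r$ the two lemmas give $\|\Phi'(v)\|\le\frac12$, and hence $\|\Phi(v)\|_X\le K_0\eta+\frac12\|v\|_X<r$. So $\Phi$ is a contraction of this ball, and its fixed point satisfies $\|u\|_X\le2K_0\eta$. Uniqueness is the case $f=g$ of Theorem~\ref{thm:stab} below, whose proof does not use the present section's existence result.
\end{proof}

In particular, under (\textbf{A1})--(\textbf{A2}),
\begin{equation}\label{uniform}
\|u(f)\|_W\le C\delta\qquad\text{for all } f\in\Uad .
\end{equation}

\section{Stability of the control-to-state mapping}\label{sec:stab}

The following lemma contains the only energy estimate of the paper.

\begin{lemma}[Linear equations]\label{lem:linear}
Let $\alpha\in L^\infty(Q)$, $\beta\in L^2(0,T;L^\infty(I))$ and $\gamma\in L^2(Q)$ have norms at most $R$, and let $\alpha\ge a_0$. For $h\in L^2(Q)$ and $y_0\in H^1_0(I)$, the problem
\begin{equation}\label{linear}
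y_t-\alpha y_{xx}=\beta y_x+\gamma y+h,\qquad y(0)=y_0,
\end{equation}
has a unique solution $y\in Y$, and $\|y\|_Y\le C_R\big(\|y_0\|_{H^1}+\|h\|_Q\big)$.
\end{lemma}

\begin{proof}
Put $m(t):=\|\beta(t)\|_{L^\infty}+|I|^{1/2}\|\gamma(t)\|$. Then $m\in L^2(0,T)$ and $\|\beta y_x+\gamma y\|\le m\|y_x\|$. If $y\in Y$ solves \eqref{linear}, multiplication by $-y_{xx}$ and Young's inequality give
\[
\frac{d}{dt}\|y_x\|^2+a_0\|y_{xx}\|^2\le\frac2{a_0}\big(m^2\|y_x\|^2+\|h\|^2\big).
\]
Gronwall's lemma bounds $\sup_t\|y_x\|$ and $\|y_{xx}\|_Q$, and the equation then bounds $\|y_t\|_Q$. This proves the estimate and uniqueness.

For existence, let $\Lambda_\sigma:Y\to L^2(Q)\times H^1_0(I)$, $0\le\sigma\le1$, be the bounded operator $y\mapsto(h,y_0)$ defined by \eqref{linear} with coefficients $(1-\sigma)a_0+\sigma\alpha$, $\sigma\beta$, $\sigma\gamma$. It is affine in $\sigma$, and we have just shown that $\|y\|_Y\le C_R\|\Lambda_\sigma y\|$ for every $\sigma$. By the method of continuity \cite[Theorem 5.2]{GT}, $\Lambda_1$ is then onto if $\Lambda_0$ is, and $\Lambda_0$ is onto by (H2).
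\end{proof}

\begin{theorem}[Lipschitz stability]\label{thm:stab}
Assume {\rm(\textbf{A1})}. Let $u,v$ be strong solutions of \eqref{state} with sources $f,g\in L^2(Q)$ and the same initial value. If $\|u\|_Y,\|v\|_Y\le R$, then
\[
\|v-u\|_Y\le C_R\|g-f\|_Q .
\]
\end{theorem}

\begin{proof}
The state equation is $u_t-a(u)u_{xx}=c(u)u_x^2+f$, with $c=a'-b\in C^1(\mathbb R)$. Let $w:=v-u$. By the mean value theorem, $a(v)-a(u)=\tilde aw$ and $c(v)-c(u)=\tilde cw$ with $|\tilde a|,|\tilde c|\le C_R$. Subtracting the two equations gives
\[
w_t-a(v)w_{xx}=c(v)(u_x+v_x)\,w_x+\big(\tilde a u_{xx}+\tilde c u_x^2\big)\,w+g-f,\qquad w(0)=0 .
\]
By \eqref{emb}, Lemma~\ref{lem:linear} applies.
\end{proof}

\begin{remark}[Differentiability]
Although we never use it, the differentiability proved in \cite[Theorem 3.3]{ML} also follows. The map $(v,f)\mapsto v-\Heat(u_0,f+\B(v))$ is $C^1$, and its derivative in $v$ at $u(f)$ is within $\frac12$ of the identity. By the implicit function theorem, $f\mapsto u(f)$ is $C^1$ from $\{f\in\U:\eta<\delta_0\}$ to $X\hookrightarrow W$. Its derivative $y$ in a direction $h$ solves the linearized equation $y=\Heat(0,h+\B'(u(f))y)$, and Theorem~\ref{thm:stab} gives $\|y\|_Y\le C\|h\|_Q$.
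\end{remark}

\section{Optimal control problem: existence}\label{sec:exist}

Existence holds for the more general cost considered in \cite{ML}. Let $V$ be a Hilbert space, $\Xi_d\in V$ and $S\in\mathcal L(W,V)$, and let $N\in\mathcal L(L^2(Q))$ be self-adjoint and nonnegative. Set
\[
J_{S,N}(f):=\frac12\|Su(f)-\Xi_d\|_V^2+\frac12(Nf,f)_Q .
\]
The functional \eqref{cost} corresponds to $Su=(Lu,Du(T))$, $\Xi_d=(Lu_d,Du_d^T)$ and $N=\lambda\,\mathrm{Id}$.

\begin{theorem}[Existence]\label{thm:exist}
Under {\rm(\textbf{A1})--(\textbf{A2})}, the functional $J_{S,N}$ attains its minimum on $\Uad$.
\end{theorem}

\begin{proof}
Let $(f_k)$ be a minimizing sequence and $u_k:=u(f_k)$. The set $\Uad$ is bounded, closed and convex, hence weakly compact in $\U$. By \eqref{uniform}, along a subsequence, $f_k\rightharpoonup f\in\Uad$ in $\U$ and $u_k\rightharpoonup u$ in $W$.

Since $W\hookrightarrow C^{1/2}([0,T];H^1_0(I))$, the Arzel\`a--Ascoli theorem shows that $u_k\to u$ uniformly on $\overline Q$. Consequently
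\[
\|(u_k-u)_x\|_Q^2\le\|u_k-u\|_Q\,\|(u_k-u)_{xx}\|_Q\longrightarrow0 .
\]
Thus $a(u_k)u_{k,x}\to a(u)u_x$ and $b(u_k)u_{k,x}^2\to b(u)u_x^2$ in $L^1(Q)$. So $u$ is a strong solution with source $f$, and $u=u(f)$ by uniqueness. The two terms of the cost are convex and continuous functions of $u\in W$ and $f\in\U$, respectively. Hence $J_{S,N}(f)\le\liminf_k J_{S,N}(f_k)$.
\end{proof}

\section{Characterization of optimal controls}\label{sec:char}

We return to the cost \eqref{cost} and assume (\textbf{A1})--(\textbf{A3}) throughout this section. Constants $C_*$ may depend on $\delta,u_d,u_d^T,L,D$ in addition to the quantities allowed for $C$. They depend neither on $\lambda$ nor on the controls.

Being weakly compact in $\U$, the convex set $\Uad$ is closed in $L^2(Q)$. Let $P$ be the $L^2(Q)$-projection onto it. For $f\in\Uad$ and $\varphi\in L^2(Q)$,
\begin{equation}\label{VI}
f=P(-\varphi/\lambda)\quad\Longleftrightarrow\quad(\varphi+\lambda f,\,g-f)_Q\ge0\ \text{ for all } g\in\Uad .
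\end{equation}

\begin{lemma}[The adjoint system]\label{lem:adjoint}
For $f\in\Uad$ and $u=u(f)$, the system
\begin{equation}\label{adjoint}
\begin{cases}
-\varphi_t-a(u)\varphi_{xx}-2(b(u)u_x\varphi)_x+b'(u)u_x^2\varphi=L^*L(u-u_d), & \text{in } Q,\\
\varphi=0, & \text{on }\Sigma,\\
\varphi(T)=D^*D(u(T)-u_d^T), & \text{in } I,
\end{cases}
\end{equation}
has a unique solution $\varphi(f)\in Y$, and $\|\varphi(f)\|_Y\le C_*$.
\end{lemma}

\begin{proof}
After reversing time, this is \eqref{linear} with
\[
\alpha=a(u),\qquad\beta=2b(u)u_x,\qquad\gamma=2b(u)u_{xx}+b'(u)u_x^2 .
\]
By \eqref{emb}, \eqref{uniform} and (\textbf{A3}), the coefficients and the data are bounded by $C_*$ in the norms required by Lemma~\ref{lem:linear}.
\end{proof}

\begin{lemma}[Increment of the cost]\label{lem:key}
There is $k_0>0$, with the same dependence as $C_*$, such that \eqref{key} holds for all $f,g\in\Uad$.
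\end{lemma}

\begin{proof}
Write $u=u(f)$, $v=u(g)$, $\varphi=\varphi(f)$, $w=v-u$ and $h=g-f$. Let $A(s):=\int_0^sa$, so that $(a(u)u_x)_x=A(u)_{xx}$. Subtracting the two state equations gives
\begin{equation}\label{diff}
w_t-\big(a(u)w+e_1\big)_{xx}+2b(u)u_xw_x+b'(u)u_x^2w+e_2=h,
\end{equation}
where
\begin{align*}
e_1&:=A(v)-A(u)-a(u)w,\\
e_2&:=b(v)w_x^2+2\big(b(v)-b(u)\big)u_xw_x+\big(b(v)-b(u)-b'(u)w\big)u_x^2 .
\end{align*}
The states are uniformly bounded, so Taylor's formula yields
\begin{equation}\label{errors}
|e_1|\le C_*w^2,\qquad|e_2|\le C_*\big(w_x^2+u_x^2w^2\big).
\end{equation}

Multiply \eqref{diff} by $\varphi$ and integrate by parts over $Q$. This is legitimate because $w,\varphi\in Y$ and $a(u)w+e_1=A(v)-A(u)\in L^2(0,T;E)$. Using $w(0)=0$ and \eqref{adjoint}, we find
\[
(\varphi,h)_Q=\big(L(u-u_d),Lw\big)_Q+\big(D(u(T)-u_d^T),Dw(T)\big)+\int_Q(e_2\varphi-e_1\varphi_{xx}).
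\]
The first two terms on the right are exactly the terms linear in $w$ that arise on expanding the squares in $J(g)-J(f)$. Hence
\begin{equation}\label{increment}
J(g)-J(f)-(\varphi+\lambda f,h)_Q-\frac\lambda2\|h\|_Q^2
=\frac12\|Lw\|_Q^2+\frac12\|Dw(T)\|^2-\int_Q(e_2\varphi-e_1\varphi_{xx}).
\end{equation}
By \eqref{errors} and \eqref{emb}, we have $\|e_1\|_Q+\|e_2\|_{L^1(Q)}\le C_*\|w\|_Y^2$. By Lemma~\ref{lem:adjoint}, $\|\varphi_{xx}\|_Q+\|\varphi\|_{L^\infty(Q)}\le C_*$. So the right side of \eqref{increment} is at most $C_*\|w\|_Y^2$ in absolute value, and $\|w\|_Y\le C_*\|h\|_Q$ by Theorem~\ref{thm:stab}.
\end{proof}

\begin{theorem}[Optimality conditions and uniqueness]\label{thm:main}
Assume {\rm(\textbf{A1})--(\textbf{A3})}. Then $J$ has a minimizer on $\Uad$. Every minimizer $f^*$, with state $u^*=u(f^*)\in W$ and adjoint state $\varphi^*=\varphi(f^*)\in Y$, satisfies
\begin{equation}\label{projection}
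f^*=P(-\varphi^*/\lambda).
\end{equation}
Let $k_0$ be the constant of Lemma~\ref{lem:key}, which depends only on the data and not on $\lambda$ or on the optimal pair. If $\lambda>k_0$, then the minimizer is unique, and $(u^*,\varphi^*)$ is the only solution in $Y\times Y$ of
\begin{equation}\label{system}
\begin{cases}
u_t-(a(u)u_x)_x+b(u)u_x^2=P(-\varphi/\lambda), & \text{in } Q,\\
-\varphi_t-a(u)\varphi_{xx}-2(b(u)u_x\varphi)_x+b'(u)u_x^2\varphi=L^*L(u-u_d), & \text{in } Q,\\
u=\varphi=0, & \text{on }\Sigma,\\
u(0)=u_0,\quad\varphi(T)=D^*D(u(T)-u_d^T), & \text{in } I.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: Projection formula.} A minimizer exists by Theorem~\ref{thm:exist}. Let $f^*$ be any minimizer, $g\in\Uad$ and $0<\epsilon\le1$. By \eqref{key},
\[
0\le J(f^*+\epsilon(g-f^*))-J(f^*)\le\epsilon\,(\varphi^*+\lambda f^*,\,g-f^*)_Q+\frac{\lambda+k_0}2\,\epsilon^2\|g-f^*\|_Q^2 .
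\]
Dividing by $\epsilon$, letting $\epsilon\to0$ and using \eqref{VI}, we obtain \eqref{projection}. In particular, $(u^*,\varphi^*)$ solves \eqref{system}.

\smallskip
\emph{Step 2: Uniqueness.} Let $\lambda>k_0$, let $(u,\varphi)\in Y\times Y$ be any solution of \eqref{system}, and put $f:=P(-\varphi/\lambda)\in\Uad$. By Theorem~\ref{thm:state} and Lemma~\ref{lem:adjoint}, $u=u(f)$ and $\varphi=\varphi(f)$. Then \eqref{key} and \eqref{VI} give
\[
J(g)\ge J(f)+\frac{\lambda-k_0}2\|g-f\|_Q^2\qquad\text{for all } g\in\Uad .
\]
Thus $f$ is the only minimizer. Hence $f=f^*$ and $(u,\varphi)=(u^*,\varphi^*)$.
\end{proof}

\begin{remark}[The adjoint state need not belong to $W$]\label{rem:counter}
Lemma 5.2 and Theorem 5.4 of \cite{ML} place $\varphi^*$ in $W$. To see that this can fail, take $I=(0,\pi)$, $a\equiv1$, $b\equiv0$, $L=0$, $D=\mathrm{Id}$ and $u_d^T\in H^1_0(I)\setminus H^2(I)$. These choices satisfy the hypotheses of \cite{ML}. For every admissible $f$, Lemma~\ref{lem:heat} gives $u(T)\in H^2(I)$. Therefore $\varphi(T)=u(T)-u_d^T=\sum_n c_n\sin nx$ with $\sum_n n^4c_n^2=\infty$. Since $\varphi=\sum_n c_ne^{-n^2(T-t)}\sin nx$,
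\[
\|\varphi_{xt}\|_Q^2=\frac\pi4\sum_n n^4c_n^2\big(1-e^{-2n^2T}\big)=\infty .
\]
So $\varphi(f)\notin W$ for every admissible control, and \eqref{system} has no solution in $W\times W$.
\end{remark}

\section{Conclusions and perspectives}\label{sec:concl}

The characterization and the uniqueness of optimal controls both come from the single inequality \eqref{key}. The same inequality identifies $\varphi(f)+\lambda f$ as the gradient of $J$, and shows that $J$ is strongly convex on $\Uad$, in the norm of $L^2(Q)$, when $\lambda>k_0$.

Smallness enters Sections~\ref{sec:exist} and~\ref{sec:char} only through the existence of the states and the bound \eqref{uniform}. The proofs there thus apply for any threshold $\delta_0$ for which these two facts hold, not only for the one constructed above. We have not addressed large data, or uniqueness for $\lambda\le k_0$. The extension to dimensions two and three, left open in \cite{ML}, needs only different Sobolev inequalities and a smaller uniqueness class for the state; it is given in the appendix.

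\appendix

\section{Two and three space dimensions}\label{app}

Replace $I$ by a smooth bounded domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, and read spatial derivatives as gradients, divergences and Laplacians. The state equation becomes
\[
u_t-\operatorname{div}(a(u)\nabla u)+b(u)|\nabla u|^2=f .
\]
Strong solutions are now required to belong to $Z:=Y\cap L^\infty(0,T;H^2(\Omega))$, and constants may depend on $\Omega$.

\begin{theorem}
In this setting Theorems~\ref{thm:state}, \ref{thm:exist} and~\ref{thm:main} hold under the same assumptions, with uniqueness of the state in $Z$ and of the solution of \eqref{system} in $Z\times Y$.
\end{theorem}

\begin{proof}
Properties (H1), (H2) and the embedding $Y\hookrightarrow C([0,T];H^1_0(\Omega))$ remain valid. So does Lemma~\ref{lem:heat}, by $H^2$ regularity for the Dirichlet Laplacian. We have $H^1\hookrightarrow L^6$ and $H^2\hookrightarrow W^{1,4}\hookrightarrow C(\overline\Omega)$, and the embedding of $H^2$ in $W^{1,4}$ is compact. The dimension was used in four other places.

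\smallskip
\emph{Lemma~\ref{lem:nonlinear}.} For $v\in X$ we have $v\in C(\overline Q)$, $\nabla v\in C([0,T];L^6)$, $v_t\in L^2(0,T;L^6)$ and $\nabla v_t\in L^2(Q)$. Write each product in \eqref{B1}--\eqref{B2} as $\theta(v)\mu(v)$, with $\theta\in C^1(\mathbb R)$ and $\mu(v)$ one of
\[
\Delta v,\ |\nabla v|^2\in C([0,T];L^2);\qquad
\nabla v_t,\ v_t\nabla v,\ v_t|\nabla v|^2\in L^2(Q);\qquad
\nabla v\cdot\nabla v_t\in L^2(0,T;L^{3/2}).
\]
By H\"older's inequality, each $\mu$ comes from a bounded multilinear map on $X$ with values in the indicated space, and $L^{3/2}\hookrightarrow H^{-1}$. When $\mu$ is linear, $\theta=a-\nu$ vanishes at $0$. The product rule therefore gives the lemma as before, and the contraction argument is unchanged.

\smallskip
\emph{Lemma~\ref{lem:linear}.} Assume instead that $\beta\in L^\infty(0,T;L^4)$ and $\gamma\in L^\infty(0,T;L^2)$, with norms at most $R$. H\"older's inequality and Ehrling's lemma give, for $y\in E$,
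\[
\|\beta\cdot\nabla y+\gamma y\|\le C_R\|y\|_{W^{1,4}}\le\frac{a_0}2\|\Delta y\|+C_R\|\nabla y\| .
\]
The first term is absorbed in the energy estimate, and the rest of the proof is the same. For states bounded in $Z$, the coefficients in Theorem~\ref{thm:stab} and Lemma~\ref{lem:adjoint} satisfy these assumptions.

\smallskip
\emph{Theorem~\ref{thm:exist}.} The states $u_k$ are bounded in $X$. By Ehrling's lemma and the Arzel\`a--Ascoli theorem, they are relatively compact in $C([0,T];W^{1,4})$. Hence $u_k\to u$ uniformly and $\nabla u_k\to\nabla u$ in $L^2(Q)$, and the limit belongs to $Z$.

\smallskip
\emph{Lemma~\ref{lem:key}.} The states are bounded in $X$, so \eqref{errors} and \eqref{increment} still hold, and
\[
\|e_1\|_Q\le C_*\|w\|_{L^4(Q)}^2,\qquad
\|e_2(t)\|\le C_*\big(\|\nabla w\|_{L^4}^2+\|\nabla u\|_{L^4}^2\|w\|_{L^\infty}^2\big)\le C_*\|w(t)\|_{H^2}^2 .
\]
Since $\|\Delta\varphi\|_Q+\sup_t\|\varphi(t)\|\le C_*$, the integral in \eqref{increment} is again at most $C_*\|w\|_Y^2$ in absolute value. This gives \eqref{key}, and the proof of Theorem~\ref{thm:main} applies verbatim.
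\end{proof}

\end{document}
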